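# Quadratically Convergent Newton Methods for Generic Convex Programming with Exponential Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-ADMM, due to Ali, Wong, and Kolter, solves a cone program by applying a semismooth Newton method to the fixed point residual of the solver SCS. Its convergence theorem assumes invertible Jacobians. The rate is quadratic for the nonnegative, second-order, and semidefinite cones, but only superlinear for the exponential cone. We show that this gap is real, and that a small correction to the Newton step closes it. Our main result then removes the assumption as well. We give a second method, which splits off the flat face of the exponential cone and takes Newton steps on cone automorphisms. It converges globally and quadratically on every program over these four cones that has a primal-dual solution or a certificate of infeasibility. No strict feasibility, strict complementarity, uniqueness, or error bound is needed, and each iteration has polynomial cost.

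## 1 Introduction and related work

We consider *cone programs*

$$\text{minimize}\quad c^Tx\qquad\text{subject to}\quad b-Ax\in\mathcal K,\tag{1}$$

where $A\in\mathbf R^{m\times n}$ and $\mathcal K$ is a product of nonnegative orthants, second-order cones, positive semidefinite cones, and exponential cones. The last of these is needed to express logistic regression, entropy maximization, and geometric programming.

SCS (O'Donoghue et al., 2016) solves (1) by running the alternating direction method of multipliers (ADMM) on a self-dual embedding. Ali et al. (2017) apply a semismooth Newton method to the residual of this iteration, and call the result Newton-ADMM. Their Theorem 4.3 assumes that all generalized Jacobians are invertible, and asserts local quadratic convergence for the first three cones. For the exponential cone they obtain superlinear convergence.

Work on related methods has mostly aimed at weaker assumptions. Xiao et al. (2018) and Themelis and Patrinos (2019) globalize Newton-type steps for splitting methods. Hu et al. (2022) replace invertibility by an error bound together with smoothness along a manifold. For semidefinite programs, Feng et al. (2024) and Bao et al. (2026) prove quadratic convergence under weakened second-order conditions and constraint qualifications. Closest to our main result, Mohammad-Nezhad et al. (2026) obtain higher-order convergence on strictly feasible semidefinite programs without strict complementarity. They require a suitable reparametrization exponent and a uniform regularity condition on the predictor.

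Less is known for the exponential cone. Busseti et al. (2019) refine approximate solutions at which the residual is differentiable, and Ding et al. (2026) prove local linear convergence of splitting methods under strict complementarity. The cone is not subanalytic, and its error bounds can be merely logarithmic (Lindstrom et al., 2023). Even a quadratically decreasing residual therefore need not certify fast convergence to a solution.

In this paper we prove three results about programs with exponential cones.

- Newton-ADMM can fail to converge with any order greater than one, even at a regular solution (Theorem 4.4). In particular, the projection onto the exponential cone is not strongly semismooth. Failures of strong semismoothness were known for power cones (Hien, 2015) and for slices of the semidefinite cone (Chen et al., 2025).
- A correction of negligible cost makes Newton-ADMM quadratically convergent at regular solutions, for all four cones (Theorem 4.3).
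- A second method converges globally and quadratically, in distance to a solution, with no regularity condition (Theorems 4.1 and 4.2). This is the main result. We know of no earlier method with this guarantee for exponential cone programs.

Several ingredients are borrowed. The correction uses the identification rule of Facchinei et al. (1998), in the spirit of the correction step of Feng et al. (2024). Smoothing ADMM with a barrier follows Lin et al. (2021), and our path following and restarts follow Roos (2006). Grouping variables by magnitude is the layering idea of Vavasis and Ye (1996). Reading faces from a path is a form of facial reduction (Borwein and Wolkowicz, 1981; Sremac et al., 2017), and Puiseux expansions of central paths appear in Basu and Mohammad-Nezhad (2023). Adding equations to make a singular root regular is known as deflation (Leykin et al., 2006). The new steps are an exact truncation of the exponential cone, and a proof that one explicit system of polynomial size is then always regular.

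Section 2 collects background, and Section 3 develops the two methods. Section 4 states the guarantees, Section 5 works through examples, and Section 6 discusses limitations. Proofs are in the supplement.

## 2 Background

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $X^+$ for the pseudo-inverse. We set $\sigma_{\min}(X)=\inf_{\|h\|=1}\|Xh\|$. The relation $\asymp$ means equality up to positive constant factors.

### 2.1 The exponential cone

The exponential cone is

$$\mathcal K_{\exp}=\{s: s_2>0,\ s_3\ge s_2e^{s_1/s_2}\}\cup\{s:s_1\le0,\ s_2=0,\ s_3\ge0\}.$$

We call the second set the *flat face*. The dual cone is a linear image of the cone itself:

$$y\in\mathcal K_{\exp}^*\iff(y_1-y_2,\,-y_1,\,y_3)\in\mathcal K_{\exp}.\tag{2}$$

The curved part of the boundary has rays $p(r)$ and outer normals $q(r)$, where

$$p(r)=(r,1,e^r),\qquad q(r)=(1,1-r,-e^{-r}).$$

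The projection $P$ onto $\mathcal K_{\exp}$ has four cases (Parikh and Boyd, 2014, Section 6.3.4; Friberg, 2023). It is the identity on $\mathcal K_{\exp}$ and zero on $-\mathcal K_{\exp}^*$. On $\Omega=\{w:w_1\le0,\ w_2\le0\}$ it agrees with

$$P^\flat(w)=(w_1,0,\max\{w_3,0\}).$$

Every other point is of the form $w=\alpha p(r)+\beta q(r)$ with $\alpha,\beta>0$, and then $P(w)=\alpha p(r)$. We call the set of these points the *curved region*.

### 2.2 SCS and Newton-ADMM

Let $k=n+m+1$, $\mathcal C=\mathbf R^n\times\mathcal K^*\times\mathbf R_+$, $u=(x,y,\tau)$, $v=(v_0,s,\kappa)$, and $z=(\tilde u,u,v)$. Ali et al. (2017) work with

$$F(z)=\begin{bmatrix}(I+Q)\tilde u-(u+v)\\ u-P_{\mathcal C}(\tilde u-v)\\ \tilde u-u\end{bmatrix},\qquad Q=\begin{bmatrix}0&A^T&c\\-A&0&b\\-c^T&-b^T&0\end{bmatrix}.$$

The zeros of $F$ are the points with $\tilde u=u$, $Qu=v$, and $(u,v)\in\mathcal C\times\mathcal C^*$.

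Because $F$ is positively homogeneous, every $J$ in the generalized Jacobian $\partial F(z)$ satisfies $Jz=F(z)$. Hence $J$ is singular at every nonzero root, and an invertibility assumption is meaningful only after the scale is fixed. Like Busseti et al. (2019), we normalize and take least squares steps. Put

$$F_1(z)=(F(z),\ \tau+\kappa-1).$$

By a *solution* we mean a zero of $F_1$. A solution has either $\tau=1$, and gives a primal-dual optimal pair with zero gap, or $\kappa=1$, and gives a certificate of primal or dual infeasibility. Conversely, every such pair or certificate gives a solution (O'Donoghue et al., 2016). In this normalization, the full Newton-ADMM step is

$$z\leftarrow z-J^+F_1(z),\qquad J\in\partial F_1(z).\tag{3}$$

### 2.3 Semismoothness, barriers, and subanalytic functions

**Strong semismoothness.** A locally Lipschitz, directionally differentiable map $H$ is *strongly semismooth* at $z^\star$ if

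$$H(z)-H(z^\star)-J(z-z^\star)=O(\|z-z^\star\|^2)\qquad\text{for } J\in\partial H(z).$$

The projections onto the first three cones have this property everywhere (Sun and Sun, 2002; Chen et al., 2003). So does every continuous selection of finitely many $C^2$ maps (Ulbrich, 2011, Section 2.5).

**Barriers.** Let $\mathcal D\subset\mathbf R^N$ be a product of semidefinite cones, possibly of order one, and exponential cones. Let $\phi$ be the sum over the blocks of

$$-\log\det X\qquad\text{or}\qquad-\log\psi(s)-\log s_2-\log s_3,\quad\text{where }\psi(s)=s_2\log(s_3/s_2)-s_1.$$

This is a logarithmically homogeneous self-concordant barrier with parameter $\nu\le N$ (Chares, 2009). Write $\|h\|_\xi^2=h^T\nabla^2\phi(\xi)h$, and write $\|\cdot\|_\xi^*$ for the dual norm. We use three standard facts (Nesterov and Nemirovskii, 1994, Chapter 2; Nesterov, 2004, Chapter 4).

- **(F1)** If $t=\|h\|_\xi<1$, then $\xi+h$ is interior and $(1-t)\|\cdot\|_\xi\le\|\cdot\|_{\xi+h}\le(1-t)^{-1}\|\cdot\|_\xi$. Moreover, $\|\nabla\phi(\xi+h)-\nabla\phi(\xi)-\nabla^2\phi(\xi)h\|^*_{\xi+h}\le t^2/(1-t)^2$.
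- **(F2)** The vector $g=-\nabla\phi(\xi)$ satisfies $g^T\xi=\nu$, $\|g\|^*_\xi=\sqrt\nu$, and $\|\xi'\|_\xi\le g^T\xi'$ for all $\xi'\in\mathcal D$.
- **(F3)** Suppose that $\phi$ plus a linear function, restricted to an affine space through $\xi$, has Newton decrement $t<1$ at $\xi$. Then it has a minimizer within $\|\cdot\|_\xi$-distance $t/(1-t)$ of $\xi$.

For interior $\xi'$, applying (F2) to $\xi'\pm h/\|h\|_{\xi'}\in\mathcal D$ gives

$$\|h\|_\xi\le(-\nabla\phi(\xi)^T\xi')\,\|h\|_{\xi'}.\tag{4}$$

**Subanalytic functions.** The *globally subanalytic* sets include the semialgebraic sets and the graphs of analytic functions restricted to compact intervals. The class is closed under first-order definitions, and every family of nonempty sets in it has a selection in it. A function of $\mu>0$ in this class has, for small $\mu$, a convergent Puiseux expansion $\sum_{l\ge l_0}f_l\mu^{l/h}$, with $h$ a positive integer (van den Dries, 1986; van den Dries and Miller, 1996).

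## 3 The two methods and their basic properties

### 3.1 Correcting Newton-ADMM

The projection $P$ can misbehave only on $\Omega$, where it is given by a piecewise linear formula.

**Lemma 3.1.** *The projection $P$ is strongly semismooth at every point outside $\Omega$.*

Let $w$ be an exponential block of $v-\tilde u$. This block enters $F_1$ through $P_{\mathcal K_{\exp}^*}(-w)=P(w)-w$. The **corrected step** at $z$ replaces $P$ by $P^\flat$ in each block with

$$\max\{w_1,w_2\}\le\|F_1(z)\|^{1/2},\tag{5}$$

and applies (3) to the resulting map.

This is enough at regular solutions. The rest of the section develops a method for the general case, assuming only that a solution exists.

### 3.2 Truncating the exponential cone

Fix $R\ge4$. We write $(u,v)=L\xi$, where $L$ is linear and $\xi$ lies in a cone $\mathcal D\subset\mathbf R^N$ as in Section 2.3, with $N=O(k)$. The vector $\xi$ is subject to some homogeneous *auxiliary equations*.

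- Nonnegative and semidefinite blocks are kept, $v_0$ is zero, and each free variable is a difference of two nonnegative scalars.
- A constraint $\|h\|\le t$, with $h\in\mathbf R^l$, becomes $l$ blocks $\begin{bmatrix}t&h_i\\h_i&t_i\end{bmatrix}\succeq0$. The auxiliary equations say that the upper left entries agree and that $\sum_it_i=t$.
- Each exponential block, and each dual exponential block after the substitution (2), is written as $s+(-a_1,0,a_2)$, where

$$s\in\mathcal K_{\exp},\qquad a_1,a_2,a_3\ge0,\qquad a_3=Rs_2+s_1-s_3.\tag{6}$$

Every $\xi\in\mathcal D$ satisfying the auxiliary equations has $L\xi\in\mathcal C\times\mathcal C^*$. Condition (6) keeps the direction of $s$ away from the flat face, and $a_1,a_2$ add that face back as a polyhedral summand. As $R$ grows, these inner approximations cover every point of $\mathcal K_{\exp}$, including the boundary.

Let $B\xi=d$ consist of the auxiliary equations, $Qu=v$, and $\tau+\kappa=1$. Without the cone constraint, this system is consistent for every $R$. We delete redundant rows, so that $B$ has full row rank. Note that $d\ne0$.

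The starting point $\xi_R$ is $R$ times the following point: $\operatorname{diag}(1,1/l)$ in the blocks from second-order cones, $(0,1,2)$ in the exponential blocks, $R-2$ for each $a_3$, and the identity elsewhere. It is interior and satisfies the auxiliary equations. For $0\le\mu\le1$, put

$$d_\mu=(1-\mu)d+\mu B\xi_R,\qquad S_\mu=\{\xi\in\mathcal D:B\xi=d_\mu\}.$$

Points of $S_\mu$ satisfy the auxiliary equations, and points of $S_0$ give solutions $z=(u,u,v)$. Call $R$ *adequate* if some $\xi^\circ\in S_0$ has $\xi_R-\xi^\circ\in\mathcal D$.

**Lemma 3.2.** *There is $R_\star\ge4$ such that every $R\ge R_\star$ is adequate.*

### 3.3 Centering

Let $g_0=-\nabla\phi(\xi_R)$ and $f(\xi)=\phi(\xi)+g_0^T\xi$. Let $\xi(\mu)$ denote the minimizer of $f$ on $S_\mu$.

Consider ADMM for finding a point of $S_\mu$, with the projection onto $\mathcal D$ replaced by the proximal map of $\mu f$. In terms of the output $\xi$ of that map, its residual is $\xi-P_{\{B\xi=d_\mu\}}(\xi-\mu\nabla f(\xi))$. The Newton step for this residual is the classical interior-point step

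$$\Delta=\operatorname{argmin}\left\{\nabla f(\xi)^Th+\tfrac12\|h\|_\xi^2:\ B(\xi+h)=d_\mu\right\}.\tag{7}$$

A **centering step** multiplies $\mu$ by $1-1/(20\nu)$ and computes (7). If $\|\Delta\|_\xi\le1/4$ and $g_0^T(\xi+\Delta)\le3\nu$, it moves to $\xi+\Delta$. Otherwise it *restarts*: it doubles $R$, and sets $\mu=1$ and $\xi=\xi_R$.

**Lemma 3.3.** *Start from $R=4$, $\mu=1$, $\xi=\xi_R$. Every iterate is an interior point of $\mathcal D$, lies in $S_\mu$, and satisfies $\|\xi-\xi(\mu)\|_\xi\le1/8$. No restart occurs while $R$ is adequate. Consequently $R$ is eventually constant, and $S_0\ne\emptyset$ for its final value.*

In the remaining lemmas $R$ has its final value. Constants may depend on $R$ and the data, but not on $\mu$.

### 3.4 Frames and weights

To an interior point $\xi$ we attach a block diagonal matrix $G$, its *frame*, and positive *scales* $D_1,\dots,D_N$.

- For a semidefinite block $X=U\operatorname{diag}(\lambda)U^T$, with $U$ orthogonal and $\lambda$ nonincreasing, the frame is the map $Z\mapsto UZU^T$. The coordinate $Z_{ab}$ has scale $\sqrt{\lambda_a\lambda_b}$.
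- For an exponential block $s=\sigma(r,1,(1+\delta)e^r)$, the frame has columns $p(r),p'(r),p''(r)$. The scales are $\sigma,\sigma\sqrt\delta,\sigma\delta$.

**Lemma 3.4.** *Uniformly over interior points satisfying the auxiliary equations, $r$, $\delta$, $G$, and $G^{-1}$ are bounded, and $\|G\zeta\|_\xi\asymp\|\operatorname{diag}(D)^{-1}\zeta\|$.*

Along the path $\xi(\mu)$, a single constant frame suffices.

**Lemma 3.5.** *There are weights $\omega_j\in[0,1]$, with $\min_j\omega_j=0$, such that the scales of $\xi(\mu)$ satisfy $D_j\asymp\mu^{\omega_j}$ as $\mu\to0$. There is a limit $G_0$ of frames of $\xi(\mu)$ such that*

$$\|G_0\zeta\|_{\xi(\mu)}\asymp\|\Lambda^{-1}\zeta\|,\qquad\Lambda=\operatorname{diag}(\mu^{\omega_j}).\tag{8}$$

*Moreover $S_0\subset V_0$, where $V_\omega=\operatorname{span}\{G_0e_j:\omega_j\le\omega\}$.*

Call an invertible matrix $G$ *aligned* if its columns of weight at most $\omega$ span $V_\omega$, for every $\omega$. In that case $G_0^{-1}G$ and its inverse are block triangular, and both stay bounded under $Y\mapsto\Lambda^{-1}Y\Lambda$. So (8) holds for every aligned matrix in place of $G_0$.

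### 3.5 Newton steps on frames

We now look for an aligned frame by Newton's method. An *attempt*, opened at a centering iterate $(\xi,\mu)$, stores $B$, $d$, the threshold $\eta=1/(1+\log(1/\mu))$, and the following objects.

**Levels.** Sort the scales of $\xi$ in decreasing order. Cut the list wherever a term is less than $\eta$ times its predecessor, and number the pieces $1,2,\dots$. Let $\ell(j)$ be the number of the piece containing $D_j$.

**Parameters.** In a semidefinite block, replace $U$ by $U(I+\Theta)$. The entry $\Theta_{ab}$ is free if $Z_{aa}$ has a higher level than $Z_{bb}$, and is zero otherwise. In an exponential block whose third coordinate has a higher level than its first, add a free parameter to $r$. Collect the free parameters in $\theta$, call the resulting matrix $G(\theta)$, and put $M(\theta)=BG(\theta)$.

**Pivots.** Build an index set $\mathcal B$ by going through the levels in increasing order. Within a level, repeatedly choose the column of $M(0)$ farthest from the span of all columns chosen so far, as long as this distance exceeds $\eta$.

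**Equations.** Define the tableau

$$T(\theta)=M_{\mathcal B}(\theta)^{-1}M(\theta),\qquad t(\theta)=M_{\mathcal B}(\theta)^{-1}d,$$

with rows indexed by $\mathcal B$. Let

$$\Phi(\theta)=\big(\,T_{ij}(\theta)\ \text{ for }\ell(i)>\ell(j);\quad t_i(\theta)\ \text{ for }\ell(i)>1\,\big).\tag{9}$$

**Candidate.** Let $\hat\zeta$ be $G(0)^{-1}\xi$ with all entries outside level 1 set to zero. Obtain $\zeta(\theta)$ from $\hat\zeta$ by adding $(t(\theta)-T(\theta)\hat\zeta)_i$ to entry $i$, for each pivot $i$ on level 1. Put $\hat\xi(\theta)=G(\theta)\zeta(\theta)$.

If $\Phi(\theta)=0$, then $t-T\hat\zeta$ vanishes outside level 1. Since $T_{\mathcal B}=I$, it follows that

$$\Phi(\theta)=0\ \Longrightarrow\ B\hat\xi(\theta)=d.\tag{10}$$

The next two lemmas show that (9) eventually has a root near zero, and that this root is regular.

**Lemma 3.6.** *There are $\gamma,c_1>0$ such that, for every attempt opened at sufficiently small $\mu$:*

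1. *the levels are the classes of equal weight, in increasing order;*
2. *$G(\theta^\star)$ is aligned for some $\theta^\star=O(\mu^\gamma)$;*
3. *$M_{\mathcal B}(0)$ is square, $\sigma_{\min}(M_{\mathcal B}(0))\ge c_1$, and $\Phi(\theta^\star)=0$;*
4. *$\hat\xi(\theta)\in\mathcal D$ whenever $\|\theta\|\le c_1$.*

**Lemma 3.7.** *There is $c_2>0$ such that $\sigma_{\min}(\Phi'(0))\ge c_2$ for every attempt opened at sufficiently small $\mu$.*

### 3.6 Final algorithm

An attempt that has taken $l$ steps *passes* if $M_{\mathcal B}$ is square and

$$\sigma_{\min}(M_{\mathcal B}(\theta))\ge\eta,\qquad\sigma_{\min}(\Phi'(\theta))\ge\eta,\qquad\|\Phi(\theta)\|\le2^{-l},\qquad\hat\xi(\theta)\in\mathcal D.\tag{11}$$

The second condition is vacuous if there are no free parameters.

> **Algorithm 1.**
>
> Set $R=4$, $\mu=1$, $\xi=\xi_R$. For $i=1,2,\dots$:
>
> 1. Take a centering step.
> 2. If no attempt is open, open one at $(\xi,\mu)$, with $\theta=0$.
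> 3. If the attempt passes, set $\theta^{(i)}=\theta$ and $(u,v)=L\hat\xi(\theta)$, and then update $\theta\leftarrow\theta-\Phi'(\theta)^+\Phi(\theta)$. Otherwise close the attempt and set $(u,v)=L\xi$.
> 4. Output $z^{(i)}=(u,u,v)$.

The algorithm needs no constants other than the problem data. Since $\theta$ has at most $N$ entries, an iteration takes two Newton steps, each in $O(k)$ unknowns. Forming $\Phi'$ and its normal equations dominates the work. In all, an iteration uses $O(k^4)$ arithmetic operations, $O(k)$ elementary function evaluations, and $O(1)$ eigendecompositions per semidefinite block.

## 4 Convergence guarantees

Throughout, $\mathcal K$ is any product of the four cones, and arithmetic is exact. We use two conditions.

- **H1.** A solution exists. Equivalently, (1) has a primal-dual optimal pair with zero gap, or a certificate of primal or dual infeasibility.
- **H2.** The point $z^\star$ is a solution, and every element of $\partial F_1(z^\star)$ is injective.

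Condition (H1) is necessary for any method to converge to a solution. Condition (H2) is the normalized, pointwise form of the invertibility assumption of Ali et al. (2017).

We begin with a global bound for the centering iterates.

**Theorem 4.1 (Global convergence).** *Assume (H1), and let $0<\varepsilon<1$. Algorithm 1 restarts at most $\log_2R_\star$ times. Within*

$$O\Big(k\,\log R_\star\,\log\frac{k(1+\|Q\|)R_\star}{\varepsilon}\Big)$$

*iterations, it finds $(u,v)=L\xi\in\mathcal C\times\mathcal C^*$ with $\|Qu-v\|+|\tau+\kappa-1|\le\varepsilon$. The implied constant is absolute.*

The main result gives the rate, under the same condition.

**Theorem 4.2 (Quadratic convergence without regularity).** *Assume (H1). Then some attempt of Algorithm 1 is never closed. There are a solution $z^\star$, a vector $\theta^\star$, and a constant $C$ such that, for all large $i$,*

$$\|\theta^{(i+1)}-\theta^\star\|\le C\|\theta^{(i)}-\theta^\star\|^2,\qquad\|z^{(i)}-z^\star\|\le C\|\theta^{(i)}-\theta^\star\|.$$

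*Thus the iterates $(\theta^{(i)},z^{(i)})$ converge Q-quadratically. As $\varepsilon\to0$, we have $\|z^{(i)}-z^\star\|\le\varepsilon$ after $\log_2\log(1/\varepsilon)+O(1)$ iterations, where only the additive term depends on the problem.*

The last two results concern Newton-ADMM itself.

**Theorem 4.3 (Local quadratic convergence of corrected Newton-ADMM).** *Assume (H2). From every starting point close enough to $z^\star$, the corrected steps of Section 3.1 converge to $z^\star$, and $\|z^{(i+1)}-z^\star\|\le C\|z^{(i)}-z^\star\|^2$.*

**Theorem 4.4 (The uncorrected step is not quadratic).** *Problem (12) below has a solution $z^\star$ satisfying (H2), with the following property. For all starting points in an open set whose closure contains $z^\star$, the errors $\epsilon_i=\|z^{(i)}-z^\star\|$ of the iteration (3) tend to zero and satisfy*

$$\epsilon_{i+1}\asymp\frac{\epsilon_i}{\log^2(1/\epsilon_i)}.$$

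*In particular, $\epsilon_i=\exp(-(2+o(1))\,i\log i)$, so the convergence has no order greater than one.*

## 5 Examples

### 5.1 A regular problem

The problem in Theorem 4.4 is

$$\text{minimize}\quad x_3\qquad\text{subject to}\quad(x_1,x_2,1)\in\mathcal K_{\exp},\quad\|(x_1+x_2,\,x_2,\,2)\|\le x_3.\tag{12}$$

At the optimum $x=(0,0,2)$, the exponential block equals $e_3$, where the curved boundary meets the flat face. The uncorrected iterates stay in the curved region forever. The rule (5) detects that they are close to $\Omega$, and linearizes $P^\flat$ instead.

### 5.2 A logarithmic error bound

Consider finding $s\in\mathcal K_{\exp}$ with $s_1=-1$ and $s_3=0$, an instance of the behavior found by Lindstrom et al. (2023). The only feasible point is $-e_1$. For $y>0$, the point $(-1,y,ye^{-1/y})\in\mathcal K_{\exp}$ has residual $ye^{-1/y}$, but lies at distance at least $y$ from $-e_1$.

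After the truncation (6), the second coordinate is at most $e^R$ times the third. So the truncation keeps the feasible point and removes these misleading points for small $y$.

### 5.3 A tangential intersection

Consider finding $s\in\mathcal K_{\exp}$ with $s_2=1$ and $s_3-s_1=1$, and omit the truncation for simplicity. With weights $(0,\tfrac12,1)$ and pivots $\{1,3\}$, the equations (9) are

$$t_3=(1+r)e^{-r}-1=0,\qquad T_{32}=1-e^{-r}=0.$$

The first says that the ray through $p(r)$ contains a feasible point, and it has a double root at $r=0$. The second says that the constraint line is parallel to the tangent plane along that ray, and it has a simple root. Lemma 3.7 shows that such tangency conditions always suffice to make the root regular.

## 6 Discussion

For the exponential cone, Newton-ADMM can converge only slightly faster than linearly, and a correction near the flat face restores the quadratic rate at regular solutions. Separating the flat face entirely, and applying Newton's method to frames, gives quadratic convergence whenever a solution or certificate exists.

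Algorithm 1 departs further from Newton-ADMM than the correction does. It uses a barrier, and exact linear algebra in place of truncated GMRES. We give no bound on the iteration at which its quadratic phase begins, and that iteration may be very late on highly degenerate problems. We have not tested either method numerically. Nothing is claimed when (H1) fails, for example when there is a positive duality gap.

## References

- A. Ali, E. Wong, and J. Z. Kolter (2017). A semismooth Newton method for fast, generic convex programming. *ICML*; arXiv:1705.00772.
- C. Bao, C. Ding, F. Feng, and J. Li (2026). Stratification for nonlinear semidefinite programming. arXiv:2601.08362.
- S. Basu and A. Mohammad-Nezhad (2023). On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257.
- J. Borwein and H. Wolkowicz (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83.
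- E. Busseti, W. Moursi, and S. Boyd (2019). Solution refinement at regular points of conic problems. *Comput. Optim. Appl.* 74.
- R. Chares (2009). *Cones and interior-point algorithms for structured convex optimization involving powers and exponentials.* PhD thesis, Université catholique de Louvain.
- R. Chen, J. Ma, and D. Sun (2025). On the $p$-order semismoothness of the metric projection onto slices of the positive semidefinite cone. arXiv:2509.03977.
- X. D. Chen, D. Sun, and J. Sun (2003). Complementarity functions and numerical experiments on some smoothing Newton methods for second-order-cone complementarity problems. *Comput. Optim. Appl.* 25.
- F. Clarke (1990). *Optimization and Nonsmooth Analysis.* SIAM.
- L. Ding, H. Lu, and J. Yang (2026). On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.
- L. van den Dries (1986). A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.* 15.
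- L. van den Dries and C. Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- F. Facchinei, A. Fischer, and C. Kanzow (1998). On the accurate identification of active constraints. *SIAM J. Optim.* 9.
- F. Feng, C. Ding, and X. Li (2024). A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. arXiv:2402.13814.
- H. Friberg (2023). Projection onto the exponential cone: a univariate root-finding problem. *Optim. Methods Softw.* 38.
- L. T. K. Hien (2015). Differential properties of Euclidean projection onto power cone. *Math. Methods Oper. Res.* 82.
- J. Hu, T. Tian, S. Pan, and Z. Wen (2022). On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127.
- A. Leykin, J. Verschelde, and A. Zhao (2006). Newton's method with deflation for isolated singularities of polynomial systems. *Theoret. Comput. Sci.* 359.
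- T. Lin, S. Ma, Y. Ye, and S. Zhang (2021). An ADMM-based interior-point method for large-scale linear programming. *Optim. Methods Softw.* 36.
- S. Lindstrom, B. Lourenço, and T. K. Pong (2023). Error bounds, facial residual functions and applications to the exponential cone. *Math. Program.* 200.
- A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky (2026). Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization.* Kluwer.
- Y. Nesterov and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM.
- B. O'Donoghue, E. Chu, N. Parikh, and S. Boyd (2016). Conic optimization via operator splitting and homogeneous self-dual embedding. *J. Optim. Theory Appl.* 169.
- N. Parikh and S. Boyd (2014). Proximal algorithms. *Found. Trends Optim.* 1.
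- C. Roos (2006). A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. *SIAM J. Optim.* 16.
- S. Sremac, H. Woerdeman, and H. Wolkowicz (2017). Complete facial reduction in one step for spectrahedra. arXiv:1710.07410.
- D. Sun and J. Sun (2002). Semismooth matrix-valued functions. *Math. Oper. Res.* 27.
- A. Themelis and P. Patrinos (2019). SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. *IEEE Trans. Automat. Control* 64.
- M. Ulbrich (2011). *Semismooth Newton Methods for Variational Inequalities and Constrained Optimization Problems in Function Spaces.* SIAM.
- S. Vavasis and Y. Ye (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74.
- X. Xiao, Y. Li, Z. Wen, and L. Zhang (2018). A regularized semi-smooth Newton method with projection steps for composite convex programs. *J. Sci. Comput.* 76.

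# Supplement

## S.1 Proof of Lemma 3.1

Fix $w^\star\notin\Omega$, and note that $w^\star\neq0$. We show that near $w^\star$ the map $P$ is a continuous selection of at most three analytic maps. Two of them are the identity and zero. We may therefore suppose that $w^\star$ is a limit of points

$$\Psi(\alpha,\beta,r)=\alpha p(r)+\beta q(r)$$

of the curved region.

Since $p\perp q$ and $\|p\|,\|q\|\ge1$, the quantities $\alpha p$, $\beta q$, $\alpha$, and $\beta$ are bounded along any such sequence. The directions of $(p,q)$ tend to $(e_3,-e_2)$ as $r\to\infty$, and to $(-e_1,-e_3)$ as $r\to-\infty$. Either case would put $w^\star$ in $\Omega$, so $r$ is bounded too.

Any limit point $(\alpha^\star,\beta^\star,r^\star)$ satisfies $P(w^\star)=\alpha^\star p(r^\star)$ and $w^\star-P(w^\star)=\beta^\star q(r^\star)$. Here $\alpha^\star,\beta^\star\ge0$ are not both zero, so these equations determine the limit point uniquely.

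The Jacobian of $\Psi$ at this point has columns $p$, $q$, and $\alpha^\star p'+\beta^\star q'$. Let $h$ be a unit vector orthogonal to $p$ and $q$. Direct computation gives $p'\perp q$, $q'\perp p$, and $p'^Tq'=1$. Expanding in the orthogonal basis $p,q,h$, we get $(h^Tp')(h^Tq')=1$. Hence $h^T(\alpha^\star p'+\beta^\star q')\ne0$, and the Jacobian is invertible.

By the inverse function theorem, $P=\alpha p(r)$ agrees with a single analytic map on the part of the curved region near $w^\star$. ∎

## S.2 Proof of Lemma 3.2

Take a solution $(u,v)$, and lift it as follows. For a second-order block with $t>0$, put $t_i=h_i^2/t+(t-\|h\|^2/t)/l$; if $t=0$, use zero blocks. For an exponential block in the flat face, put $s=0$ and represent the block with $a_1,a_2$. For any other exponential block, put $a_1=a_2=0$, so that $s_2>0$.

In both exponential cases $0\le a_3\le R(R-2)$ for large $R$. The remaining coordinates of the lift $\xi^\circ$ do not depend on $R$, while those of $\xi_R$ are $R$ times a fixed interior point. So $\xi^\circ\in S_0$ and $\xi_R-\xi^\circ\in\mathcal D$ for all large $R$. ∎

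## S.3 Proof of Lemma 3.3

We first show that every iterate has Newton decrement at most $1/9$, for $f$ on $\{B\xi=d_\mu\}$. At a start or restart, $\nabla f(\xi_R)=0$. After an accepted step, $\xi+\Delta$ is interior and lies in $S_\mu$, and $\nabla f(\xi)+\nabla^2\phi(\xi)\Delta\in\operatorname{range}B^T$. The decrement at $\xi+\Delta$ is the distance from $\nabla f(\xi+\Delta)$ to $\operatorname{range}B^T$ in the dual norm. By (F1) it is at most $(1/3)^2$. Now (F3) gives $\|\xi-\xi(\mu)\|_\xi\le1/8$ at every iterate.

Write $g(\mu)=-\nabla\phi(\xi(\mu))$ and $\|\cdot\|_\mu=\|\cdot\|_{\xi(\mu)}$. Optimality of $\xi(\mu)$ means that $g(\mu)-g_0\in\operatorname{range}B^T$. Together with (F2), this gives

$$g(\mu)^T\xi'+g_0^T\xi(\mu)=\nu+g_0^T\xi'\qquad\text{for all }\xi'\in S_\mu.\tag{S.1}$$

Both $g(\mu)$ and $g_0$ are nonnegative on $\mathcal D$.

Suppose that $R$ is adequate, and take $\xi'=\xi^\circ+\mu(\xi_R-\xi^\circ)$. Then $\xi_R-\xi'\in\mathcal D$, so the right side of (S.1) is at most $2\nu$. By (F2),

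$$\|\mu(\xi_R-\xi^\circ)\|_\mu\le2\nu,\qquad g_0^T\xi(\mu)\le2\nu.$$

Consider a step from $(\xi,\mu)$. The vector (7) is the Newton step for the old value of $\mu$, plus the solution of least $\|\cdot\|_\xi$-norm of $Bh=-\mu B(\xi_R-\xi^\circ)/(20\nu)$. Therefore

$$\|\Delta\|_\xi\le\frac19+\frac87\cdot\frac{2\nu}{20\nu}<\frac14.$$

For the new pair $(\xi,\mu)$, the first paragraph and (F1) give $\|\xi-\xi(\mu)\|_\mu\le1/7$. So $\frac87\xi(\mu)-\xi\in\mathcal D$, and $g_0^T\xi\le16\nu/7<3\nu$. The step is accepted.

By Lemma 3.2, there are finitely many restarts. Afterwards $\mu\to0$ and $\|\xi\|_{\xi_R}\le g_0^T\xi\le3\nu$. The iterates thus have a limit point, which lies in $S_0$. ∎

## S.4 Proof of Lemma 3.4

For a semidefinite block, $\|UZU^T\|_X^2=\sum_{a,b}Z_{ab}^2/(\lambda_a\lambda_b)$, which is the claim.

For an exponential block, (6) gives $(1+\delta)e^r-r\le R$. Since $e^r-r\ge|r|$, we get $|r|\le R$ and $\delta\le Re^R$. So the frame and its inverse are bounded.

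The maps

$$A_r(s)=(s_1+rs_2,\ s_2,\ e^rs_3)$$

form a group of automorphisms of $\mathcal K_{\exp}$, with $\phi(A_rs)=\phi(s)-r$. The frame at $r$ is $A_r$ times the frame at $0$. By this invariance and by homogeneity, it suffices to treat $s=(0,1,1+\delta)$.

There $G\zeta=(\zeta_2,\zeta_1,\zeta_1+\zeta_2+\zeta_3)$. Put $\chi=(\zeta_2+\zeta_3-\delta\zeta_1)/(1+\delta)$, and note that $\psi=\log(1+\delta)\asymp\delta$. Differentiating the barrier twice gives

$$\|G\zeta\|_s^2=\Big(\zeta_1+\frac{\chi-\zeta_2}{\psi}\Big)^2+\frac{\chi^2}{\psi}+\zeta_1^2+(\zeta_1+\chi)^2\ \asymp\ \zeta_1^2+\frac{\zeta_2^2}{\delta}+\frac{(\chi-\zeta_2)^2}{\delta^2},$$

where we used that $\delta$ is bounded. Finally, $(1+\delta)(\chi-\zeta_2)/\delta=\zeta_3/\delta-\zeta_1-\zeta_2$. Hence $\|G\zeta\|_s^2\asymp\zeta_1^2+\zeta_2^2/\delta+\zeta_3^2/\delta^2$. ∎

## S.5 Proof of Lemma 3.5

**Three estimates.** Fix any $\xi^\circ\in S_0$. For $0<\mu\le1$, the point $(1-\mu)\xi^\circ+\mu\xi_R\in S_\mu$ is interior and $f$ is coercive, so $\xi(\mu)$ exists. Inserting this point into (S.1) shows that $\xi(\mu)$ is bounded, and that $g(\mu)^T\xi^\circ=O(1)$ and $g(\mu)^T\xi_R=O(1/\mu)$ as $\mu\to0$.

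Next insert $(1-t)\xi(\mu/2)+t\xi_R\in S_\mu$, where $t=\mu/(2-\mu)$. This gives $g(\mu)^T\xi(\mu/2)=O(1)$. By (F2) and (4), for small $\mu$,

$$\|\xi^\circ\|_\mu\le C,\qquad\|\cdot\|_\mu\le C\mu^{-1}\|\cdot\|,\qquad\|\cdot\|_\mu\le C\|\cdot\|_{\mu/2}.\tag{S.2}$$

**Expansions.** The point $\xi(\mu)$ is the unique interior point of $\mathcal D$ in $S_\mu$ with $\nabla f\in\operatorname{range}B^T$. These conditions are semialgebraic in $\mu$, $\xi$, and the numbers $\log(s_3/s_2)$. By Lemma 3.4, each ratio $s_3/s_2=(1+\delta)e^r$ stays in a compact subinterval of $(0,\infty)$. This is where the truncation is essential.

It follows that $\xi(\mu)$ is globally subanalytic, and so are its scales and a suitable choice $G(\mu)$ of its frames. The Puiseux expansions give $D_j\asymp\mu^{\omega_j}$ and

$$G(\mu)=G_0+G_1\mu^{1/h}+\dots+G_{h-1}\mu^{(h-1)/h}+O(\mu).$$

The matrix $G_0$ is invertible because $G(\mu)^{-1}$ is bounded. The scales are bounded, so $\omega_j\ge0$. Lemma 3.4 gives $\|G(\mu)e_j\|_\mu\asymp\mu^{-\omega_j}$, and then the second estimate in (S.2) gives $\omega_j\le1$.

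**Passing to the constant frame.** We use Richardson extrapolation. Solving a Vandermonde system with nodes $2^{-i/h}$, $0\le i<h$, gives constants $\beta_0,\dots,\beta_{h-1}$ with

$$G_0=\sum_{l=0}^{h-1}\beta_l\,G(2^{-l}\mu)+O(\mu).$$

By the third estimate in (S.2), $\|G(2^{-l}\mu)e_j\|_\mu=O(\mu^{-\omega_j})$ for each of these $l$. By the second, each column of the remainder has $\|\cdot\|_\mu$-norm $O(1)$. Hence $\|G_0e_j\|_\mu=O(\mu^{-\omega_j})$.

By Lemma 3.4, this says that $\Lambda^{-1}G(\mu)^{-1}G_0\Lambda$ is bounded. Its determinant is $\det G_0/\det G(\mu)$, which tends to one, so its inverse is bounded as well. Therefore

$$\|G_0\zeta\|_\mu\asymp\|\Lambda^{-1}G(\mu)^{-1}G_0\zeta\|\asymp\|\Lambda^{-1}\zeta\|,$$

which is (8).

The first estimate in (S.2) now gives $\xi^\circ\in V_0$. Since $B\xi^\circ=d\ne0$, some weight is zero. ∎

## S.6 Proof of Lemma 3.6

Let $\xi$ be the iterate at which the attempt is opened. Choose $\gamma\in(0,1]$ no larger than half of any positive difference between weights.

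**Part 1.** By Lemma 3.3 and (F1), both $\xi(\mu)-\xi/2$ and $2\xi-\xi(\mu)$ are interior. The ordered eigenvalues, the coordinate $s_2=\sigma$, and the concave function $\psi(s)\asymp\sigma\delta$ are positively homogeneous, and they increase when an interior point is added. So the scales of $\xi$ are comparable to those of $\xi(\mu)$, that is, $D_j\asymp\mu^{\omega_j}$. Since $\eta\to0$ and $\mu^\gamma=o(\eta)$, the cuts fall exactly between distinct weights.

**Part 2.** By Lemma 3.4, (F1), and (8),

$$(G(0)^{-1}G_0)_{jl}=O(\mu^{\omega_j-\omega_l}).\tag{S.3}$$

Let $r_0$ and $U_0$ describe the blocks of $G_0$.

In an exponential block, the $(2,1)$ entry of $G(0)^{-1}G_0$ is $r_0-r$. If the block has a free parameter, then its weights increase strictly, so $r_0-r=O(\mu^\gamma)$. We give the parameter this value. Otherwise the three weights are equal, and alignment imposes no condition on the block.

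In a semidefinite block, the coordinate $Z_{ab}$ has weight $\omega_{ab}=(\omega_{aa}+\omega_{bb})/2$. Put $H=U^TU_0$. The entry of $G(0)^{-1}G_0$ in position $(aa,bb)$ is $H_{ab}^2$. By (S.3), $H_{ab}=O(\mu^\gamma)$ whenever $\omega_{aa}>\omega_{bb}$.

Thus $H=H_0+O(\mu^\gamma)$, with $H_0$ block upper triangular. Since $H$ is orthogonal, $H_0^{-1}$ is bounded. A block LU factorization of $HH_0^{-1}=I+O(\mu^\gamma)$ now gives $H=(I+\Theta)Y$, where $Y$ is block upper triangular and $\Theta=O(\mu^\gamma)$ is strictly block lower triangular. Then $U(I+\Theta)=U_0Y^{-1}$. The map $Z\mapsto Y^{-1}ZY^{-T}$ preserves the span of the coordinates of weight at most $\omega$, for every $\omega$. So these choices define $\theta^\star=O(\mu^\gamma)$ with $G(\theta^\star)$ aligned.

**Part 3.** Put $M^\star=M(\theta^\star)=M(0)+O(\mu^\gamma)$. We show by induction along the selection that:

- each chosen column has distance at least a positive constant from the span of the earlier ones;
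- when the level of weight $\omega$ is finished, the chosen columns of $M^\star$ form a basis of $BV_\omega$.

The first claim, applied to the earlier choices, implies that the distances computed from $M(0)$ and from $M^\star$ differ by $O(\mu^\gamma)$. Suppose the current level has weight $\omega$. If the chosen columns of $M^\star$ already span $BV_\omega$, then all computed distances on this level are $O(\mu^\gamma)<\eta$, and the level ends.

Otherwise, take a unit vector $y\in BV_\omega$ orthogonal to the chosen columns of $M^\star$. The space $V_\omega$ is fixed and $G(\theta^\star)^{-1}$ is bounded. So $y=M^\star\zeta$ for a bounded $\zeta$ supported on weights at most $\omega$. The columns of smaller weight are orthogonal to $y$, by the second claim for the earlier levels. Since $y^TM^\star\zeta=1$, some column of weight $\omega$ has inner product with $y$ bounded away from zero. The farthest column on this level is thus at distance at least a positive constant, and it is chosen.

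This completes the induction, which has at most $N$ choices. Because $B$ has full row rank, $M_{\mathcal B}(0)$ is square with a bounded inverse.

Column $j$ of $M^\star$ lies in $BV_{\omega_j}$, and $d\in BV_0$ by Lemma 3.5. Expanding these vectors in the pivot columns gives $\Phi(\theta^\star)=0$.

**Part 4.** The nonzero entries of $G(0)^{-1}\xi$ are the eigenvalues $\lambda_a$ and the numbers $\sigma$ and $\sigma\delta$. Those outside level 1 are $O(\mu^\gamma)$. Also $B\xi=d+O(\mu)$. So, for small $\theta$,

$$t(\theta)-T(\theta)\hat\zeta=M_{\mathcal B}(\theta)^{-1}\big(d-BG(\theta)\hat\zeta\big)=O(\|\theta\|+\mu^\gamma).$$

Thus $\zeta(\theta)$ is supported on weight zero and lies within $O(\|\theta\|+\mu^\gamma)$ of $\hat\zeta$.

In a semidefinite block, the coordinates of weight zero form a principal submatrix. There $\hat\zeta$ is positive definite, with eigenvalues bounded away from zero. In an exponential block, there are three possibilities.

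- No coordinate has weight zero, and the candidate block is zero.
- Only the first has weight zero. Then $\sigma\asymp1$, and the candidate block is a positive multiple of some $p(\cdot)$.
- All three have weight zero. Then $\sigma\asymp\delta\asymp1$ and the frame does not move, so the candidate block is interior.

In every case $\hat\xi(\theta)\in\mathcal D$ once $\|\theta\|$ and $\mu$ are below a fixed constant. ∎

## S.7 Proof of Lemma 3.7

Suppose the claim fails along a sequence of attempts with $\mu\to0$. Pass to a subsequence on which $\mathcal B$ is constant and all the $U$ and $r$ converge. By Lemma 3.6, the limit frame $G$ is aligned, and $BG_{\mathcal B}$ is invertible. By continuity, the map $\Phi$ built from $G$ satisfies $\Phi'(0)\theta=0$ for some $\theta\ne0$.

We now keep $G$ and $\theta$ fixed, and obtain a contradiction by letting $\mu\to0$ along the exact path. Write $\xi=\xi(\mu)$ and $g=g(\mu)$. Recall that (8) holds for $G$.

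**An identity from symmetry.** The derivative of the frame in the direction $\theta$ is $EG$, where $E$ is block diagonal. On a semidefinite block, $EX=KX+XK^T$ with $K=U\Theta U^T$. On an exponential block, $Es=\vartheta\,(s_2,0,s_3)$, where $\vartheta$ is the block's parameter, or zero if it has none.

Each map $e^{\epsilon E}$ is an automorphism of $\mathcal D$ that changes $\phi$ by a constant. Hence $\nabla\phi(\xi')^TE\xi'$ does not depend on $\xi'$. Differentiating at $\xi'=\xi$ gives

$$\nabla^2\phi(\xi)E\xi=E^Tg.\tag{S.4}$$

**The linearized equations.** Put $\bar B=(BG_{\mathcal B})^{-1}B$, $W=\bar BEG_{\mathcal B}$, and $\Gamma=\bar BE-W\bar B$. The derivatives of the tableau in the direction $\theta$ are

$$\dot T=\Gamma G,\qquad\dot t=-Wt.$$

The equation $\Phi'(0)\theta=0$ says that $\dot T_{ij}=0$ for $\omega_i>\omega_j$, and that $\dot t_i=0$ for $\omega_i>0$. Let $\Lambda_{\mathcal B}$ be the principal submatrix of $\Lambda$ on $\mathcal B$. Then $\Lambda_{\mathcal B}^{-1}\dot T\Lambda$ and $\Lambda_{\mathcal B}^{-1}\dot t$ are bounded, and by (8),

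$$\|\Lambda_{\mathcal B}^{-1}\Gamma h\|\le C\|h\|_\mu\qquad\text{for all }h.\tag{S.5}$$

**The vector $E\xi$ is bounded in the local norm.** Split $E\xi=h_1+h_0$, where $h_1=G_{\mathcal B}\bar BE\xi$. Since $\bar BG_{\mathcal B}=I$, we have $\bar Bh_0=0$.

From $\bar B\xi=t+O(\mu)$ we get $\bar BE\xi=\Gamma\xi-\dot t+O(\mu)$. Now use (S.5), $\|\xi\|_\mu=\sqrt\nu$, and $\omega_i\le1$. These give

$$\|h_1\|_\mu\asymp\|\Lambda_{\mathcal B}^{-1}\bar BE\xi\|=O(1).$$

For $h_0$, write $g=g_0+\bar B^T\pi$, so that $\pi=G_{\mathcal B}^T(g-g_0)$. By (8) and $\|g\|_\mu^*=\sqrt\nu$, the vector $\Lambda_{\mathcal B}\pi$ is bounded. Using (S.4), then $\bar Bh_0=0$, and then (S.5), we obtain

$$h_0^T\nabla^2\phi(\xi)E\xi=g^TEh_0=g_0^TEh_0+\pi^T\Gamma h_0\le C\|h_0\|_\mu.$$

The last step also uses $\|h_0\|\le C\|h_0\|_\mu$, which holds because the weights are nonnegative.

The left side is at least $\|h_0\|_\mu^2-\|h_0\|_\mu\|h_1\|_\mu$. Hence $\|h_0\|_\mu=O(1)$, and so

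$$\|E\xi\|_\mu=O(1).\tag{S.6}$$

**Exponential blocks.** The second frame coordinate of $Es$ is $\vartheta s_2=\vartheta\sigma$. By (8) and (S.6), $|\vartheta|/\sqrt\delta$ is bounded. A block has a free parameter only if $\delta\to0$, so $\vartheta=0$.

**Semidefinite blocks.** Put $\tilde K=X^{-1/2}KX^{1/2}$. Since $\Theta$ is nilpotent, $\operatorname{tr}\tilde K^2=0$. Therefore

$$\|EX\|_X^2=\|\tilde K+\tilde K^T\|_F^2=2\|\tilde K\|_F^2.$$

By (S.6), $\tilde K$ is bounded. It follows that $\|EY\|_X\le2\|\tilde K\|_F\|Y\|_X\le C\|Y\|_X$ for every symmetric $Y$.

Take $Y=Ue_be_b^TU^T$, for which $\|Y\|_X\asymp\mu^{-\omega_{bb}}$. For $a\ne b$, the $(a,b)$ frame coordinate of $EY$ is $\Theta_{ab}$. By (8),

$$|\Theta_{ab}|\,\mu^{-(\omega_{aa}+\omega_{bb})/2}\le C\mu^{-\omega_{bb}}.$$

A free entry has $\omega_{aa}>\omega_{bb}$, so it must vanish.

Thus $\theta=0$, a contradiction. ∎

## S.8 Proof of Theorem 4.1

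By Lemmas 3.2 and 3.3, $R$ is doubled only when $R<R_\star$. So there are at most $\log_2R_\star$ restarts, and $R<2R_\star$ throughout.

For $\xi\in S_\mu$, the pair $(u,v)=L\xi$ lies in $\mathcal C\times\mathcal C^*$. Its residual $(Qu-v,\ \tau+\kappa-1)$ is $\mu$ times that of $L\xi_R$, and the latter has norm $O(\sqrt k(1+\|Q\|)R)$.

Each accepted step multiplies $\mu$ by $1-1/(20\nu)$, where $\nu=O(k)$. For each value of $R$, the algorithm therefore either restarts or reaches residual $\varepsilon$ within $O\big(k\log(k(1+\|Q\|)R_\star/\varepsilon)\big)$ iterations. Summing over the values of $R$ gives the bound. ∎

## S.9 Proof of Theorem 4.2

Let $\theta_l$ denote the parameter of an attempt after $l$ steps. If $\Phi(\theta^\star)=0$ and $\Phi'(\theta_l)$ is injective, then

$$\theta_{l+1}-\theta^\star=\Phi'(\theta_l)^+\big(\Phi(\theta^\star)-\Phi(\theta_l)-\Phi'(\theta_l)(\theta^\star-\theta_l)\big).\tag{S.7}$$

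**Some attempt is never closed.** Suppose otherwise. Then attempts are opened after the last restart, at arbitrarily small $\mu$.

By Lemmas 3.4 and 3.6, there is a ball around $\theta=0$, of radius independent of $\mu$, on which $M_{\mathcal B}^{-1}$, $\Phi'$, and $\Phi''$ are uniformly bounded and $\hat\xi\in\mathcal D$. By Lemma 3.7, we may shrink the ball so that $\sigma_{\min}(\Phi')\ge c_2/2$ on it. For small $\mu$ it contains the root $\theta^\star=O(\mu^\gamma)$.

On this ball, (S.7) gives $\|\theta_{l+1}-\theta^\star\|\le C\|\theta_l-\theta^\star\|^2$, with $C$ independent of $\mu$. Since $\theta_0=0$, induction shows that for small $\mu$ all iterates stay in the ball and satisfy $\|\theta_l-\theta^\star\|\le2^{-l}\|\theta^\star\|$.

In particular, $\|\Phi(\theta_l)\|=O(2^{-l}\mu^\gamma)$. Since also $\eta\to0$, all conditions in (11) hold for every $l$ when $\mu$ is small. Such an attempt is never closed, a contradiction.

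**An attempt that is never closed converges quadratically to a solution.** This part uses only (11), so it applies no matter when the attempt was opened.

We have $\|\theta_{l+1}-\theta_l\|\le2^{-l}/\eta$, so $\theta_l$ converges to some $\theta^\star$. In the limit, $\sigma_{\min}(M_{\mathcal B}(\theta^\star))\ge\eta$. Hence $\Phi$ and $\hat\xi$ are analytic near $\theta^\star$. Passing to the limit in the other conditions gives

$$\Phi(\theta^\star)=0,\qquad\sigma_{\min}(\Phi'(\theta^\star))\ge\eta,\qquad\hat\xi(\theta^\star)\in\mathcal D.$$

By (10), $\hat\xi(\theta^\star)$ belongs to $S_0$, for the value of $R$ at which the attempt was opened. It therefore gives a solution $z^\star$.

Equation (S.7) gives the quadratic estimate for $\theta$. The output $z^{(i)}$ is an analytic function of $\theta^{(i)}$ near $\theta^\star$, which gives the estimate for $z$. Together these imply $\|z^{(i)}-z^\star\|\le C\,2^{-2^{\,i-i_0}}$ for some $i_0$ and all $i\ge i_0$, and the iteration count follows. ∎

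## S.10 Proof of Theorem 4.3

The set $\partial F_1(z^\star)$ is compact and convex, and consists of injective matrices. By upper semicontinuity and the mean value theorem (Clarke, 1990, Propositions 2.6.2 and 2.6.5), $\|F_1(z)\|\asymp\|z-z^\star\|$ near $z^\star$.

If an exponential block has $w^\star\in\Omega$, then $\max\{w_1,w_2\}\le C\|z-z^\star\|$, so (5) holds near $z^\star$. If $w^\star\notin\Omega$, then $\max\{w_1,w_2\}$ stays above a positive constant, so (5) fails near $z^\star$. Near $z^\star$, the corrected step is therefore (3) for one fixed map $F_1^\flat$, which uses $P^\flat$ exactly in the blocks with $w^\star\in\Omega$.

Since $P^\flat=P$ on $\Omega$, we have $F_1^\flat(z^\star)=0$. The map $F_1^\flat$ is strongly semismooth at $z^\star$, by Lemma 3.1 and the facts in Section 2.3.

Next, $\partial P^\flat(w^\star)\subset\partial P(w^\star)$ for $w^\star\in\Omega$. Indeed, each Jacobian of $P^\flat$ that occurs arbitrarily near $w^\star$ also occurs at interior points of $\Omega$ arbitrarily near $w^\star$. The map $z\mapsto\tilde u-v$ is onto, and the projections act on separate blocks. So the generalized Jacobians of $F_1$ and $F_1^\flat$ are obtained by choosing generalized Jacobians independently in each block. Hence $\partial F_1^\flat(z^\star)\subset\partial F_1(z^\star)$.

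By (H2) and upper semicontinuity, the matrices $J\in\partial F_1^\flat(z)$ are injective, with $J^+$ bounded, for $z$ near $z^\star$. The next iterate $z'$ thus satisfies

$$z'-z^\star=J^+\big(J(z-z^\star)-F_1^\flat(z)\big)=O(\|z-z^\star\|^2).\qquad∎$$

## S.11 Proof of Theorem 4.4

In (12), $c=(0,0,1)$ and $b=(0,0,1;\,0,0,2,0)$. A solution $z^\star$ is given by $\tau=1$, $\kappa=0$, and

$$x=(0,0,2),\qquad s=(0,0,1;\ 0,0,2,2),\qquad y=(0,0,0;\ 0,0,-1,1).$$

Its exponential block has $w^\star=e_3$. All the other projections in $F_1$ are smooth near $z^\star$.

**The linearized system.** Let $J_\Pi$ be the derivative of $F_1$ at $z^\star$, with a matrix $\Pi$ in place of the derivative of $P$. Use superscripts $e$ and $o$ for the exponential and second-order blocks.

Consider directions $\dot z$ that are annihilated by all rows of $J_\Pi$ except the three containing $\Pi$. Such a direction has $\dot{\tilde u}=\dot u$, $\dot v_0=0$, $\dot\tau=\dot\kappa=0$, and

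$$A^T\dot y=0,\qquad\dot s=-A\dot x,\qquad c^T\dot x+b^T\dot y=0.$$

Near the solution, the complementary pairs of the second-order cone are $s^o=\sigma(\vartheta,1)$ and $y^o=\lambda(-\vartheta,1)$, with $\|\vartheta\|=1$. So the remaining condition is

$$\dot s^o=(2\dot\vartheta_1,2\dot\vartheta_2,\dot\sigma,\dot\sigma),\qquad\dot y^o=(-\dot\vartheta_1,-\dot\vartheta_2,-\dot\lambda,\dot\lambda).$$

These equations force $\dot\sigma=\dot\lambda=\dot x_3=0$. Their solutions are parametrized freely by $(\dot x_1,\dot x_2)$, with

$$\dot s^e=(\dot x_1,\dot x_2,0),\qquad\dot y^e=\tfrac12(\dot x_1+\dot x_2,\ \dot x_1+2\dot x_2,\ 0).\tag{S.8}$$

On such a direction, the three rows containing $\Pi$ give $\dot s^e-\Pi\dot w$, where $\dot w=\dot s^e-\dot y^e$.

**Condition (H2).** Every $\Pi\in\partial P(e_3)$ is symmetric with $0\preceq\Pi\preceq I$. If $\dot s^e=\Pi\dot w$, then

$$\tfrac12\big((\dot x_1+\dot x_2)^2+\dot x_2^2\big)=(\dot s^e)^T\dot y^e=-\dot w^T\Pi(I-\Pi)\dot w\le0.$$

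So $\dot z=0$, which proves (H2).

For later use, take $\Pi_0=\operatorname{diag}(1,0,1)$ and $(\dot x_1,\dot x_2)=(2+a,-a)$. By (S.8), the resulting direction $\dot z(a)$ satisfies

$$\dot s^e-\Pi_0\dot w=(1,-a,0),\qquad\dot w=(1+a,\ -1-a/2,\ 0).\tag{S.9}$$

**The projection near $e_3$.** Let $w=e_3+\varepsilon(a,-1,a')$, with $1<a<2$ and $|a'|<1$. All estimates below are uniform in $a$ and $a'$ as $\varepsilon\downarrow0$.

The point $w$ lies in the curved region, because $w_1>0$, $w_2<0$, and $w_3>0$. Write $w=\alpha\hat p(r)+\beta q(r)$, where $\hat p=e^{-r}p$. Since $\alpha\hat p=P(w)\to e_3$, we have $\alpha\to1$ and $r\to\infty$. The first two coordinates of $w$ give

$$\alpha re^{-r}+\beta=a\varepsilon,\qquad\beta(r-1)-\alpha e^{-r}=\varepsilon.$$

The first equation shows that $e^{-r}=o(\varepsilon)$. The second then gives $\beta\sim\varepsilon/r$, and the first gives $re^{-r}\sim a\varepsilon$. In particular $r\sim\log(1/\varepsilon)$.

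Put $h=\alpha\hat p'+\beta q'=(\alpha(1-r)e^{-r},\ -\alpha e^{-r}-\beta,\ \beta e^{-r})$. Then

$$-h/(a\varepsilon)\to e_1,\qquad-q/r\to e_2,\qquad\hat p\to e_3.\tag{S.10}$$

So $(\alpha,\beta,r)$ are local coordinates near $w$, and $P$ is smooth there. Differentiating $w-P(w)=\beta q(r)$ shows that the symmetric matrix $W=I-P'(w)$ satisfies

$$W\hat p=0,\qquad Wq=q,\qquad Wh=\beta q'.$$

Since $\beta q'=o(\varepsilon)$, (S.10) gives $P'(w)\to\Pi_0$.

By symmetry, the inner products of $We_3$ with $h$, $q$, and $\hat p$ are $\beta e^{-r}$, $-e^{-r}$, and $0$. Also $P'(w)w=P(w)$, by homogeneity. Using (S.10) once more, we obtain

$$P(w)-P(e_3)-P'(w)(w-e_3)=-We_3=\frac{\varepsilon}{r^2}\big((1,-a,0)+o(1)\big).\tag{S.11}$$

In particular, $P$ is not strongly semismooth at $e_3$.

**An invariant set.** Let $\mathcal U$ consist of the points $z$ whose block $w$ has the form above, with $0<\varepsilon<\varepsilon_0$ and $\|z-z^\star\|<\varepsilon^{2/3}$. This set is open, and its closure contains $z^\star$.

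For $z\in\mathcal U$, the Jacobian $J$ of $F_1$ tends to the injective matrix $J_{\Pi_0}$ as $\varepsilon\to0$. The vector $J(z-z^\star)-F_1(z)$ equals (S.11) in the three exponential rows. In the other rows it is $O(\varepsilon^{4/3})=o(\varepsilon/r^2)$. By (S.9), the next iterate $z'$ satisfies

$$z'-z^\star=J^+\big(J(z-z^\star)-F_1(z)\big)=\frac{\varepsilon}{r^2}\big(\dot z(a)+o(1)\big).$$

Reading off its block $w$ from (S.9), we find that $z'$ has parameters

$$\varepsilon_{\rm new}=\frac{(1+a/2+o(1))\,\varepsilon}{\log^2(1/\varepsilon)},\qquad a_{\rm new}=\frac{1+a}{1+a/2}+o(1),\qquad a'_{\rm new}=o(1),$$

and that $\|z'-z^\star\|\asymp\varepsilon_{\rm new}$. The ratio $(1+a)/(1+a/2)$ lies in $[4/3,3/2]$. Hence $z'\in\mathcal U$ and $\varepsilon_{\rm new}<\varepsilon/2$, provided $\varepsilon_0$ is small.

The iterates therefore stay in $\mathcal U$ and converge to $z^\star$, and after the first step $\epsilon_{i+1}\asymp\epsilon_i/\log^2(1/\epsilon_i)$. Finally, $l_i=\log(1/\epsilon_i)$ satisfies $l_{i+1}=l_i+2\log l_i+O(1)$, so $l_i\sim2i\log i$. ∎
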